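# A Sharp Uniform Convergence Rate for Gaussian Mixture Reduction with Composite Transportation Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture reduction replaces a mixture of order $N$ by one of order $M$. Zhang, Zhang and Chen do this by minimizing an entropic regularized composite transportation divergence with a majorization-minimization (MM) algorithm. For Bregman costs, they prove that the smallest of the first $T$ steps has size at most $\Gamma/T$, where $\Gamma$ is the initial optimality gap. We improve this to $O(\lambda/T^2)$, valid once $T$ exceeds a constant multiple of $1+\log^*(\Gamma/\lambda)$. Here $\lambda$ is the regularization parameter and $\log^*$ is the iterated logarithm. The constants depend only on $N$, $M$, the dimension and the cost function, and are uniform over all original mixtures, initial values and $\lambda>0$. The result covers the Kullback–Leibler (KL) divergence, the squared Wasserstein distance and the integrated squared error. For the KL cost we also give quantitative constants, and we show that neither the exponent $2$ nor the iterated logarithm can be improved.

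## I. Introduction

Recursive procedures such as belief propagation and Bayesian filtering produce Gaussian mixtures of rapidly growing order. Gaussian mixture reduction (GMR) keeps them tractable by approximating a $d$-dimensional mixture $\sum_{n=1}^N w_n\phi_n$ with a mixture $\sum_{m=1}^M\widetilde w_m\widetilde\phi_m$ of lower order. Zhang, Zhang and Chen [1] choose the approximation that minimizes a composite transportation divergence (CTD), built from a cost $c$ between Gaussians. Their MM algorithm contains many clustering-based reduction methods as special cases.

A reduction routine is called on many different inputs, whose components may be far apart or nearly singular. A useful convergence guarantee should therefore hold uniformly over the input. The rate in [1, Theorem 4] guarantees a step of size below $\varepsilon$ after about $\Gamma/\varepsilon$ iterations, and the gap $\Gamma$ is unbounded even when $N$, $M$ and $d$ are fixed. This paper determines the correct dependence on $\varepsilon$ and $\Gamma$. Its contributions are as follows.

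- **A faster, uniform rate.** At most $K\{1+\sqrt{\lambda/\varepsilon}+\log^*(\Gamma/\lambda)\}$ iterations decrease the objective by $\varepsilon$ or more, where $K$ depends only on $c,N,M,d$.
- **General cost functions.** The cost need not be a Bregman divergence, or even smooth, and barycenters need not be unique. When the costs along a run are bounded, the whole sequence of transportation plans also converges.
- **Matching lower bounds.** Both $\sqrt{\lambda/\varepsilon}$ and $\log^*(\Gamma/\lambda)$ are attained by the KL cost with $N=3$, $M=2$ and $d=2$.

Section II reviews existing guarantees. Section III states the upper bounds, Section IV gives the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Existing Convergence Guarantees

### A. Descent-based guarantees

Kunstner, Kumar and Schmidt [2] view the EM algorithm as mirror descent and obtain the rate $\Gamma/T$ in KL divergence. Theorem 4 of [1] carries this argument over to GMR with Bregman costs. A rate of the same order for hard clustering follows from the Frank–Wolfe interpretation of Lloyd's algorithm [3].

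These bounds add up the decreases of the objective along one trajectory. Our analysis also uses the values of the objective away from the trajectory, at the price of a constant that depends on the size of the problem.

### B. Geometry-based guarantees

Kurdyka [4] proved that bounded gradient trajectories of functions definable in an o-minimal structure have finite length. His inequality gives convergence of the iterates for MM procedures [5], for Lloyd's algorithm [6] and for Gaussian barycenter iterations [7].

Two results are closest to ours. D'Acunto and Kurdyka [8] bound the length of continuous gradient trajectories in a bounded set, uniformly over a definable family. Josz [9] shows that gradient descent with small steps on a fixed smooth definable function with bounded trajectories has smallest squared gradient $o(1/T^2)$. His constants depend on the function and on a bounded set of initial points.

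The exponent $2$ is thus known for gradient descent on a single objective. In our setting the parameters are unbounded, the steps are not small, and smoothness is lost as $\lambda\downarrow0$. Theorem 4 below shows that even the number of large steps has no uniform bound. We borrow from [4], [8] the idea of selecting a flattest point on each level set. We measure the resulting curve in the space of transportation plans, and add a compactness argument that removes the dependence on the input.

## III. Uniform Convergence of the MM Algorithm

### A. The MM algorithm

Let $c\ge0$ be a cost function on the $d$-dimensional Gaussians, and let $\lambda>0$. Up to an additive constant, the objective of [1] is
$$
\mathcal J(\widetilde\phi_1,\dots,\widetilde\phi_M)=-\lambda\sum_n w_n\log\sum_m\exp\{-c(\phi_n,\widetilde\phi_m)/\lambda\}.
$$
A *run* of the MM algorithm is any sequence satisfying
$$
\pi^{(t)}_{nm}=w_n\frac{\exp\{-c(\phi_n,\widetilde\phi^{(t)}_m)/\lambda\}}{\sum_k\exp\{-c(\phi_n,\widetilde\phi^{(t)}_k)/\lambda\}},\qquad
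\widetilde\phi_m^{(t+1)}\in\arg\min_\phi\sum_n\pi^{(t)}_{nm}c(\phi_n,\phi).
$$
The mixing weights are $\widetilde w_m^{(t+1)}=\pi^{(t)}_{\cdot m}=\sum_n\pi^{(t)}_{nm}$. As in [1], the minimization step is exact.

Write $\mathcal J^{(t)}$ for the objective at iteration $t$, and put $\Gamma=\mathcal J^{(0)}-\inf\mathcal J$. We measure step $t$ by
$$
\delta_t=\mathcal J^{(t)}-\mathcal J^{(t+1)},\qquad
D_t=\sum_{n,m}\pi^{(t)}_{nm}\{c(\phi_n,\widetilde\phi^{(t)}_m)-c(\phi_n,\widetilde\phi^{(t+1)}_m)\}.
$$
By Lemma 1 below, $0\le D_t\le\delta_t$. For a Bregman cost, $D_t$ equals $\sum_{n,m}\pi^{(t)}_{nm}D_A(\widetilde\theta_m^{(t)},\widetilde\theta_m^{(t+1)})$. In particular, for the KL cost,
$$
D_t=\sum_m\pi^{(t)}_{\cdot m}D_{\rm KL}(\widetilde\phi_m^{(t+1)}\|\widetilde\phi_m^{(t)}).\tag{1}
$$
In this notation, [1, Theorem 4] reads
$$
\min_{t\le T}D_t\le\Gamma/T.\tag{2}
$$
We will bound the total number of steps of a given size,
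$$
q(\varepsilon)=\#\{t\ge0:\delta_t\ge\varepsilon\}.
$$

### B. Rate of convergence

**Definition 1 (Definable cost).** A set is *definable* if it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$ and $\exp$. A function is definable if its graph is. A cost is definable if it is a definable function of the two means and covariance matrices.

The closed forms of the KL divergence, the squared Wasserstein distance $W_2^2$ and the integrated squared error (ISE) show that all three are definable.

Let $\exp_j$ be the $j$-fold iterate of $\exp$, with $\exp_0(x)=x$, and let
$$
\log^*x=\min\{j\ge0:x\le\exp_j(1)\}.
$$
For example, $\log^*x\le4$ whenever $x\le10^{10^6}$.

**Theorem 1 (Uniform rate of convergence).** *Let $c$ be definable. There is a constant $K=K(c,N,M,d)$ such that, for every original mixture, every $\lambda>0$, every run and every $\varepsilon>0$,*
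$$
q(\varepsilon)\le K\Big\{1+\sqrt{\lambda/\varepsilon}+\log^*(\Gamma/\lambda)\Big\}.\tag{3}
$$
*In particular, whenever $T\ge2K\{1+\log^*(\Gamma/\lambda)\}$,*
$$
\min_{t<T}D_t\le\min_{t<T}\delta_t\le\frac{4K^2\lambda}{T^2}.\tag{4}
$$

The proof is in Appendix A. The right side of (4) involves neither the original mixture nor the initial value. It vanishes as $\lambda\downarrow0$, in agreement with the finite termination of hard clustering in [1, Theorem 3].

The same method shows that the iterates converge, which was not established for $\lambda>0$ in [1].

**Theorem 2 (Convergence of the plans).** *Let $c$ be definable, and consider a run along which the costs $c(\phi_n,\widetilde\phi_m^{(t)})$ are bounded. Then*

1. *$\sum_t\sqrt{\delta_t}<\infty$ and $\sum_t\|\pi^{(t+1)}-\pi^{(t)}\|_1<\infty$, so the plans and the mixing weights converge;*
2. *for the KL cost, the reduced mixing distributions converge weakly.*

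*The boundedness condition holds for every run with the KL, $W_2^2$ or ISE cost.*

The proof is in Appendix B.

### C. Dependence on the problem size

The proof of Theorem 1 does not give a value for $K$. For the KL cost we obtain quantitative bounds, in which the diameter of the original mixture replaces the gap inside $\log^*$.

**Theorem 3 (Constants for the KL cost).** *Let $c(\phi,\phi')=D_{\rm KL}(\phi\|\phi')$, and put $R=\max_{n,k}c(\phi_n,\phi_k)$ and $L=\log^*\{(d+1)R/\lambda\}$. For every run and every $0<\varepsilon\le\lambda$,*

1. *$q(\varepsilon)\le2^{(2NMd)^\kappa}\big(\sqrt{\lambda/\varepsilon}+L\big)$, where $\kappa$ is an absolute constant;*
2. *$q(\varepsilon)\le1+4M\{2NM^2(L+2)+1\}^{M(d+1)(d+2)/2}\,\lambda/\varepsilon$.*

The proof is in Appendix C. The second bound gives up the square root, but it is polynomial in $N$ for fixed $M$ and $d$.

Exponential dependence on the problem size is to be expected. With equal covariances, the $W_2^2$ cost and $\lambda=0$, the iteration is Lloyd's algorithm, which can take $2^{\Omega(N)}$ steps in the plane [10]. Because the constants are large, the size-free bound (2) can be the better one for moderate $T$.

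### D. Connection with existing clustering-based methods

As observed in [1], the soft clustering method of Yu, Yang and Chan [11] corresponds to $\lambda=1$ and the cost $-\log\widetilde w_m+I\,D_{\rm KL}(\phi_n\|\widetilde\phi_m)$. The theory in [1] does not cover it, because this cost depends on the reduced weights.

The proof of Theorem 1 uses only two properties. The attainable cost matrices are nonnegative and form a definable family, and each update minimizes the transportation cost under the current plan. Both hold for this method. Hence (3) and (4) apply to it, with $K$ independent of the hyper-parameter $I$.

## IV. Worst-Case Examples

**Theorem 4 (Lower bounds).** *Take the KL cost, $\lambda=1/2$ and $(N,M,d)=(3,2,2)$. For every integer $T\ge1$,*

1. *some original mixture has a run with $\Gamma/\lambda\le2+\log(1+4T)$ and $D_t>10^{-4}\lambda/T^2$ for all $t<T$;*
2. *some original mixture has a run with $\log^*(\Gamma/\lambda)\le T+2$ and $D_t>\lambda$ for all $t<T$.*

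The proof is in Appendix D. In the first example, two light components with large variances make the objective almost flat, and mass drifts slowly between the clusters. In the second, one cluster sheds its share of a wide component, and its precision is exponentiated at every step.

To compare with (3), let $\varepsilon\le10^{-4}\lambda$ and $\Gamma_0\ge\lambda\log(\lambda/\varepsilon)$. Apply part 1 with $T=\lfloor10^{-2}\sqrt{\lambda/\varepsilon}\rfloor$, and part 2 with $T=\log^*(\Gamma_0/\lambda)-3$ when this is positive. Both runs have $\Gamma\le\Gamma_0$. Together with Theorem 1, they give, in the setting of Theorem 4,
$$
\max_{\text{mixtures and runs with }\Gamma\le\Gamma_0}q(\varepsilon)=\Theta\Big(\sqrt{\lambda/\varepsilon}+\log^*(\Gamma_0/\lambda)\Big).
$$

## V. Conclusion

For problems of a fixed size, the MM algorithm for CTD-based reduction converges at the rate $\lambda/T^2$. The input affects this guarantee only through a delay of order $\log^*(\Gamma/\lambda)$. Both features are optimal for a bound that holds for all $\lambda$.

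Two questions remain open. We do not know whether $K$ in (3) can be polynomial in $N$ for fixed $M$ and $d$. We also do not know whether the lower bounds hold for every fixed $\lambda$, or for the $W_2^2$ and ISE costs.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $\varepsilon$, $\Gamma$, $\delta_t$ and $D_t$ are measured in units of $\lambda$.

We use three known properties of definable sets. The first two follow from the o-minimality of the real exponential field [12]; see [13, Chapters 3 and 6]. The third is from [14].

- **(F1) Choice.** Every definable family of nonempty sets has a definable selection.
- **(F2) Uniform monotonicity.** For a definable family of maps $g_p:S_p\to\mathbb R^k$ with $S_p\subset\mathbb R$, there is $K_1$ such that every $S_p$ is a disjoint union of at most $K_1$ intervals, possibly points, on each of which every coordinate of $g_p$ is monotone.
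- **(F3) Exponential boundedness.** For every definable $U:[1,\infty)\to\mathbb R$, there is $j$ such that $U(s)\le\exp_j(s)$ for all large $s$.

### A. Cost matrices and chains

An *instance* $p$ consists of the original mixture and $\lambda$. Let $X_p$ be the set of matrices $C=(c(\phi_n,\widetilde\phi_m)/\lambda)_{n,m}$ obtained as the reduced components vary. Let $X_p(B)$ consist of those with all entries at most $B$. For $C\in X_p$, define
$$
r_{nm}(C)=\frac{e^{-C_{nm}}}{\sum_ke^{-C_{nk}}},\qquad \pi_{nm}(C)=w_nr_{nm}(C),
$$
$$
f(C)=-\sum_nw_n\log\sum_me^{-C_{nm}},\qquad
\Delta(C)=\sup_{C'\in X_p}\langle\pi(C),C-C'\rangle .
$$
All of these are definable jointly in $(p,C)$. Since costs are nonnegative, $f\ge-\log M$ and $0\le\Delta(C)\le\max_{n,m}C_{nm}$. A run gives matrices $C^{(t)}$ such that $C^{(t+1)}$ attains the supremum in $\Delta(C^{(t)})=D_t$.

The first lemma is a form of the free-energy identity for EM [15].

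**Lemma 1.** *For all $C,C'\in X_p$,*
$$
f(C)-f(C')\le\Delta(C)+D_{\rm KL}(\pi(C)\|\pi(C')).\tag{5}
$$
*Along a run, $\delta_t=D_t+D_{\rm KL}(\pi^{(t)}\|\pi^{(t+1)})$.*

*Proof.* Expanding the logarithms gives
$$
D_{\rm KL}(\pi(C)\|\pi(C'))=\langle\pi(C),C'-C\rangle+f(C)-f(C').
$$
Both claims follow. ∎

Call $C_1,\dots,C_k\in X_p$ an *$\varepsilon$-chain* if
$$
f(C_i)-f(C_j)\ge\Delta(C_i)+\varepsilon\qquad\text{for all }i<j.
$$
Subsequences of chains are chains, and $f$ strictly decreases along a chain. By (5),
$$
D_{\rm KL}(\pi(C_i)\|\pi(C_j))\ge\varepsilon\qquad\text{for all }i<j.\tag{6}
$$

**Lemma 2.** *Let $h\ge2$ be an integer. Any $q$ iterates $C^{(t)}$ with $\delta_t\ge\varepsilon$ contain an $(h-1)\varepsilon$-chain of length at least $q/h$.*

*Proof.* List these iterates in order of time, and keep those in positions $1,h+1,2h+1,\dots$. The step from a kept iterate $C$ lowers $f$ by at least $\Delta(C)$. At least $h-1$ further steps, each lowering $f$ by at least $\varepsilon$, precede the next kept iterate. ∎

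### B. Chains with monotone plans

For $0<\varepsilon\le1$, put
$$
Q(\varepsilon,B)=1+NM\big(3\sqrt{M/\varepsilon}+\log^*B\big).
$$

**Lemma 3.** *If $C_1,\dots,C_k$ is an $\varepsilon$-chain in $X_p(B)$ and every $r_{nm}(C_i)$ is monotone in $i$, then $k\le Q(\varepsilon,B)$.*

*Proof.* Let $\eta=\varepsilon/M$ and $\chi(a,b)=a\log(a/b)-a+b$. For two plans $\pi,\pi'$,
$$
D_{\rm KL}(\pi\|\pi')=\sum_{n,m}w_n\chi(r_{nm},r'_{nm}).
$$
By (6), each $i<k$ therefore has a coordinate $(n,m)$ for which the pair $(a,b)=(r_{nm}(C_i),r_{nm}(C_{i+1}))$ satisfies $\chi(a,b)\ge\eta$. Fix a coordinate and count such pairs. Its values lie in $[e^{-B}/M,1]$.

If $a\le4b$, then
$$
\eta\le\chi(a,b)\le(a-b)^2/b\le9(\sqrt a-\sqrt b)^2.
$$
If $a>4b$ and $a\ge\eta$, then $\sqrt a-\sqrt b\ge\sqrt\eta/2$. The square root of the coordinate is monotone and lies in $[0,1]$. These two cases together thus occur at most $3/\sqrt\eta$ times.

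In the remaining case, $a>4b$ and $a<\eta$, so the coordinate is nonincreasing. From $\eta\le\chi(a,b)\le a\log(a/b)$ we get
$$
\eta/b>a/b\ge\exp(\eta/a),\qquad \eta/a>1 .
$$
By induction, the $j$th such pair has $\eta/b>\exp_j(1)$. Since $\eta/b\le e^B$, it follows that $\exp_{j-1}(1)<B$, that is, $j\le\log^*B$. Summing over the $NM$ coordinates proves the lemma. ∎

### C. Chains with bounded costs

**Lemma 4.** *There is $K_1=K_1(c,N,M,d)$ with the following property. For all $p$, $B$ and $\eta>0$, there is a map $\gamma:f(X_p(B))\to X_p(B)$ such that*

1. *$f(\gamma(v))=v$, and $\Delta(\gamma(f(C)))\le\Delta(C)+\eta$ for all $C\in X_p(B)$;*
2. *the domain of $\gamma$ is a disjoint union of at most $K_1$ intervals, on each of which every $r_{nm}\circ\gamma$ is monotone.*

*Moreover, for $\varepsilon\le1$, every $\varepsilon$-chain in $X_p(B)$ has length at most $K_1Q(\varepsilon/2,B)$.*

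*Proof.* Consider the points of $X_p(B)\cap\{f=v\}$ at which $\Delta$ is within $\eta$ of its infimum over that set. They form a family of nonempty sets that is definable in $(p,B,\eta,v)$. Choose $\gamma$ by (F1), and apply (F2) with parameters $(p,B,\eta)$.

For the last claim take $\eta=\varepsilon/2$. If $(C_i)$ is an $\varepsilon$-chain, then $(\gamma(f(C_i)))$ is an $\varepsilon/2$-chain. Lemma 3 applies to the part of it that comes from each interval. ∎

### D. Removing the bound on the costs

The costs along a run can be arbitrarily large compared with $\Gamma$. However, the definition of a chain involves only the values of $f$ and $\Delta$. We show that these values can be nearly reproduced in another instance with controlled costs.

**Lemma 5.** *There is $j=j(c,N,M,d)$ such that the following statement holds for every $s\ge1$ with $B=\exp_j(s)$.*

*$(\ast)$ For every instance $p$ and $b\in\mathbb R$, there are an instance $p'$ and $b'\in\mathbb R$ with this property: each $C\in X_p$ with $(f_p(C)-b,\Delta_p(C))\in[0,s]^2$ has a counterpart $C'\in X_{p'}(B)$ satisfying*
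$$
|\{f_p(C)-b\}-\{f_{p'}(C')-b'\}|\le1/s,\qquad|\Delta_p(C)-\Delta_{p'}(C')|\le1/s .
$$

*Proof.* We first fix $s$ and show that $(\ast)$ holds for some finite $B$. Cover $[0,s]^2$ by finitely many squares of side $1/s$. Define the *pattern* of $(p,b)$ as the set of squares that meet
$$
\{(f_p(C)-b,\Delta_p(C)):C\in X_p\}.
$$
There are finitely many patterns. For each pattern that occurs, fix one pair $(p',b')$ having it, and one matrix $C'\in X_{p'}$ witnessing each of its squares. Then $(\ast)$ holds for any $B$ that exceeds all entries of these finitely many matrices.

Statement $(\ast)$ is a first-order condition on $(s,B)$. Hence
$$
U(s)=1+\inf\{B\ge0:(\ast)\text{ holds for }(s,B)\}
$$
is a finite definable function. The statement is preserved when $B$ increases or $s$ decreases. So it holds for all $B\ge U(s)$, and $U$ is nondecreasing. By (F3), there are $j$ and $s_0$ with $U(s)\le\exp_j(s)$ for $s\ge s_0$. Increasing $j$ until $\exp_j(1)\ge U(s_0)$ covers $1\le s<s_0$ as well. ∎

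*Proof of Theorem 1.* Since $q$ is nonincreasing, we may assume $\varepsilon\le1$. The number $q(\varepsilon)$ is finite, being at most $\Gamma/\varepsilon$. By Lemma 2, the run contains an $\varepsilon$-chain $C_1,\dots,C_k$ with $k\ge q(\varepsilon)/2$.

Let $b=\inf f$ and $s=\max\{\Gamma,6/\varepsilon\}$. Since $D_t\le\delta_t\le\Gamma$, all the points $(f(C_i)-b,\Delta(C_i))$ lie in $[0,s]^2$. Lemma 5 gives counterparts $C_i'\in X_{p'}(\exp_j(s))$ in a single instance $p'$. For $i<l$,
$$
f_{p'}(C'_i)-f_{p'}(C'_l)-\Delta_{p'}(C'_i)\ge\varepsilon-3/s\ge\varepsilon/2 .
$$
The counterparts therefore form an $\varepsilon/2$-chain, and Lemma 4 gives
$$
q(\varepsilon)\le2K_1Q(\varepsilon/4,\exp_j(s)).
$$
Finally,
$$
\log^*\exp_j(s)\le j+\log^*\Gamma+\log^*(6/\varepsilon),
$$
and $\log^*(6/\varepsilon)=O(\varepsilon^{-1/2})$. This proves (3).

For (4), let $\varepsilon=\min_{t<T}\delta_t$, which we may assume is positive. By (3) and the condition on $T$,
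$$
T\le q(\varepsilon)\le T/2+K\varepsilon^{-1/2}.
$$
Hence $\varepsilon\le4K^2/T^2$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 6.** *Let $R=\max_{n,k}c(\phi_n,\phi_k)$. For $t\ge1$, every cost $c(\phi_n,\widetilde\phi_m^{(t)})$ is at most $(d+1)R$ for the KL cost, and at most $4R$ for the $W_2^2$ and ISE costs.*

*Proof.* For a Gaussian $\phi$, let $S$ be the second moment matrix of $(X^\top,1)^\top$, where $X\sim\phi$. Let $\psi(x)=x-1-\log x$. The closed form of the KL divergence can be written as
$$
D_{\rm KL}(\phi\|\phi')=\frac12\sum_{i=1}^{d+1}\psi(x_i),
$$
where the $x_i$ are the eigenvalues of $S'^{-1}S$.

Write $\{\psi\le2R\}=[x_-,x_+]$. Then $x_-S_k\preceq S_n\preceq x_+S_k$ for all $n,k$. A KL barycenter is obtained by moment matching [1], so its matrix $\widetilde S$ is a convex combination of the $S_k$. Hence $x_-\widetilde S\preceq S_n\preceq x_+\widetilde S$, which gives the first claim.

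For the other two costs, compare the barycenter with the candidate $\phi_1$. This shows that $c(\phi_k,\widetilde\phi_m^{(t)})\le R$ for some $k$. The triangle inequality for the metric $\sqrt c$ gives the second claim. ∎

*Proof of Theorem 2.* The last assertion follows from Lemma 6. Suppose now that all $C^{(t)}$ lie in $X_p(B)$. Fix $\eta>0$, take $\gamma$ from Lemma 4, and put $v_t=f(C^{(t)})$ and $r_t=r(\gamma(v_t))$.

Apply (5) to $\gamma(v_t)$ and $\gamma(v_{t+2})$. Using $\Delta(\gamma(v_t))\le\delta_t+\eta$ and $\chi(a,b)\le(a-b)^2/b$, we obtain
$$
\delta_{t+1}\le\eta+Me^B\|r_t-r_{t+2}\|_1^2 .
$$
The sequence $v_t$ is monotone. Each coordinate of $r_t$ therefore consists of at most $K_1$ monotone blocks in $[0,1]$, and has total variation at most $2K_1$. Hence
$$
\sum_{t<T}\sqrt{\delta_{t+1}}\le T\sqrt\eta+4K_1NM\sqrt{Me^B}.
$$
Letting $\eta\downarrow0$ and then $T\to\infty$ gives $\sum_t\sqrt{\delta_t}<\infty$. By Lemma 1 and Pinsker's inequality, $\|\pi^{(t+1)}-\pi^{(t)}\|_1\le\sqrt{2\delta_t}$. This proves part 1.

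For the KL cost, $\widetilde S_m^{(t+1)}=\sum_n\pi_{nm}^{(t)}S_n/\pi^{(t)}_{\cdot m}$ converges whenever $\pi^{(t)}_{\cdot m}$ has a positive limit. The remaining components carry vanishing mass. This proves part 2. ∎

## Appendix C. Proof of Theorem 3

Let $B=\max\{1,(d+1)R/\lambda\}$, so that $\log^*B=L$. By Lemma 6, $C^{(t)}\in X_p(B)$ for $t\ge1$. The step $t=0$ contributes at most one to $q(\varepsilon)$.

### A. Proof of part 1

We replace the selection in Lemma 4 by a curve of Lagrange points, in the manner of [8]. We use Khovanskii's theorem [16] in the following form. The solution set in $\mathbb R^n$ of a system of polynomial equations of degree at most two in $z_1,\dots,z_n,e^{z_1},\dots,e^{z_n}$ has at most $2^{O(n^2)}$ connected components, whatever the coefficients.

Describe each reduced component by its mean and the Cholesky factor of its precision matrix, taking logarithms of the diagonal entries. This identifies the parameter space with $\mathbb R^\ell$, where $\ell=Md(d+3)/2$. By (1) and moment matching, $C$, $r$, $f$ and $\Delta$ are analytic functions on $\mathbb R^\ell$.

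*Step 1: moving a chain onto a curve.* Let $x_1,\dots,x_k\in\mathbb R^\ell$ represent an $\varepsilon$-chain in $X_p(B)$. Put $\alpha=\varepsilon/(4NMB)$ and $g_0=\Delta+\alpha\sum_{n,m}C_{nm}$. Choose $\beta>0$ with $\beta(\|x_i\|+1)^2\le\varepsilon/4$ for all $i$. By Sard's theorem, the map
$$
\Psi:\mathbb R^{\ell+1}\to\mathbb R^\ell,\qquad\Psi(x,\nu)=x+\frac{\nabla g_0(x)-\nu\nabla f(x)}{2\beta},
$$
has a regular value $a$ with $\|a\|\le1$. Thus $Z=\Psi^{-1}(a)$ is an analytic manifold of dimension one.

The function $g(x)=g_0(x)+\beta\|x-a\|^2$ is coercive, so it has a minimizer $y_i$ on the closed set $\{f=f(x_i)\}$. We have
$$
\Delta(y_i)+\alpha\sum_{n,m}C_{nm}(y_i)\le g(x_i)\le\Delta(x_i)+\varepsilon/2\le2B .
$$
So the $y_i$ represent an $\varepsilon/2$-chain in $X_p(B')$, where $B'=8NMB^2/\varepsilon$. By the Lagrange multiplier rule, either $\nabla f(y_i)=0$, or $(y_i,\nu_i)\in Z$ for some $\nu_i$.

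*Step 2: counting components.* The signed maximal minors of the Jacobian of $\Psi$ form a nowhere vanishing tangent field $\xi$ on $Z$. Write $\xi F$ for the derivative of $F$ along $\xi$, and consider the sets
$$
\{\nabla f=0\},\qquad Z,\qquad Z\cap\{\xi F=0\}\quad(F=f\text{ or }F=r_{nm}).
$$
Their defining functions can be computed from the coordinates and real constants by polynomially many, in $NMd$, operations $+,-,\times,\div,\exp,\log$, each defined at every point. Indeed, determinants have division-free programs of polynomial length [17], and taking a partial derivative multiplies the length of a program by at most a constant.

Introduce one variable for each operation, writing $z=u/v$ as $zv=u$ and $z=\log u$ as $e^z=u$. Each set above is then homeomorphic to the solution set of a system covered by Khovanskii's theorem. Each therefore has at most $K_0=2^{(2NMd)^{O(1)}}$ components.

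*Step 3: counting chain points.* By Sard's theorem, $f$ is constant on each component of $\{\nabla f=0\}$. So at most $K_0$ of the $y_i$ are critical points.

On a component of $Z$, the analytic function $\xi F$ either vanishes identically or has only isolated zeros. Each isolated zero is a component of $Z\cap\{\xi F=0\}$. Cutting at all isolated zeros divides $Z$ into at most $(2NM+3)K_0$ connected pieces, counting the cut points as pieces.

A piece on which $f$ is constant contains at most one chain point. Every other piece is an arc on which $f$ is strictly monotone and each $r_{nm}$ is monotone. Lemma 3 applies to the chain points on such an arc. Hence
$$
k\le(2NM+4)K_0\,Q(\varepsilon/2,B').
$$
Since $\log^*(xy)\le1+\max\{\log^*x,\log^*y\}$ for $x,y\ge0$, we have
$$
\log^*B'\le L+\log^*(8NM/\varepsilon)+2.
$$
Lemma 2 with $h=2$ completes the proof. ∎

### B. Proof of part 2

We count sign patterns, as is done for hard clustering in [18]. The matrix $C$ is an affine function of the coefficients of the $M$ quadratic polynomials $-\log\widetilde\phi_m$. There are $\ell'=M(d+1)(d+2)/2$ such coefficients. Consider the $H=NM^2(L+2)$ affine functions
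$$
C_{nm}-C_{nk}-\tau,\qquad\tau\in\{0,\exp_0(1),\dots,\exp_L(1)\}.
$$
By the standard count for hyperplane arrangements, they realize at most $\sum_{i\le\ell'}2^i\binom Hi\le(2H+1)^{\ell'}$ sign patterns.

Suppose that $C,C'\in X_p(B)$ have the same pattern. Put $u_{nm}=C_{nm}-\min_kC_{nk}$, and define $u'_{nm}$ likewise. The row minima of $C$ and $C'$ are attained at the same indices. Therefore $u_{nm}$ and $u'_{nm}$ both lie in $[0,1]$, or both lie in the same interval $(\exp_j(1),\exp_{j+1}(1)]$. In either case, $u'_{nm}\le e^{u_{nm}}$.

Since $r_{nm}\le e^{-u_{nm}}$ and $r'_{nm}\ge e^{-u'_{nm}}/M$,
$$
D_{\rm KL}(\pi(C)\|\pi(C'))\le\sum_{n,m}w_nr_{nm}(u'_{nm}+\log M)\le M+\log M<2M .
$$
By (6), the members of a $2M$-chain in $X_p(B)$ have distinct patterns. The claim follows from Lemma 2 with $h=1+\lceil2M/\varepsilon\rceil\le4M/\varepsilon$. ∎

## Appendix D. Proof of Theorem 4

All Gaussians below are centered with diagonal covariance, and moment matching preserves this form. Since $\lambda=1/2$, the entry $C_{nm}$ is the sum over coordinates of $\psi(\text{original variance}/\text{reduced variance})$, where $\psi(x)=x-1-\log x$. From $f\ge-\log2$ we also have
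$$
\Gamma\le\log2+\sum_nw_n\min_mC^{(0)}_{nm}.\tag{7}
$$

### A. Proof of part 1

Let $\rho=2T$ and $\sigma(x)=1+\rho/x$. For small $\omega>0$, take weights $\omega,\omega,1-2\omega$ and covariances
$$
\operatorname{diag}(1+\rho/\omega,1),\qquad\operatorname{diag}(1,1+\rho/\omega),\qquad\operatorname{diag}(1,1).
$$
Define $x_t\in(0,1)$ and $z_t=\log\{x_t/(1-x_t)\}$ by $z_0=1$ and
$$
z_{t+1}=z_t-h(x_t)+h(1-x_t),\qquad h(x)=\log(x+\rho)+\frac{x}{x+\rho}.
$$
We claim that, for each fixed $t$, the two reduced covariances tend to
$$
\operatorname{diag}(\sigma(x_t),1),\qquad\operatorname{diag}(1,\sigma(1-x_t))\tag{8}
$$
as $\omega\downarrow0$, provided the run starts from (8) with $t=0$.

Assume the claim at time $t$. Since $\sigma>1$, both $C_{12}-C_{11}$ and $C_{21}-C_{22}$ tend to infinity. Thus $r_{11},r_{22}\to1$. The identity $-\psi(1/\sigma(x))=1+\log x-h(x)$ gives $r_{31}\to x_{t+1}$, and hence $\pi_{\cdot1}\to x_{t+1}$. The updated $j$th variance of component $m$ is $1+\rho r_{jm}/\pi_{\cdot m}$. This proves the claim at time $t+1$.

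Because $\rho\ge2$, we have $1/\rho\le h'\le2/\rho$ on $[0,1]$. If $z_t\in[1/2,1]$, then $2x_t-1=\tanh(z_t/2)\in[0.24,0.5]$, and so
$$
0.24/\rho\le z_t-z_{t+1}\le1/\rho .
$$
By induction, $z_t\in[1/2,1]$ for all $t\le T$. On this range,
$$
-\frac{d}{dz}\log\sigma(x)=\frac{\rho(1-x)}{x+\rho}\ge\frac{2}{3(1+e)}>\frac16 .
$$
Hence $y_t=\sigma(x_{t+1})/\sigma(x_t)$ satisfies $\log y_t\ge0.02/T$ for $t<T$. Now use (1), together with $x_{t+1}>1/2$ and $\psi(y)\ge(\log y)^2/2$ for $y\ge1$:
$$
\lim_{\omega\downarrow0}D_t\ge x_{t+1}\psi(y_t)>10^{-4}/T^2 .
$$

It remains to bound the gap. We have $C^{(0)}_{31}\le\log\sigma(x_0)\le\log(1+4T)$, and
$$
\omega\big(C^{(0)}_{11}+C^{(0)}_{22}\big)\to\frac{\rho}{\sigma(x_0)}+\frac{\rho}{\sigma(1-x_0)}\le1 .
$$
Since $1+\log2<2$, (7) shows that every sufficiently small $\omega$ gives the required run. ∎

### B. Proof of part 2

We first take $d=1$ and two original components of weight $1/2$, with variances $s=1/\exp_T(20)$ and $1$. Let $u_t$ and $v_t$ be the precisions of the two reduced components, starting from $u_0=20$ and $v_0=1$. We show by induction that, for $t\le T$,
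$$
20\le u_t\le\exp_t(20),\qquad1\le v_t\le2 .
$$

Assume this for some $t<T$, and write $u=u_t$, $v=v_t$, $a=r_{11}$ and $b=r_{21}$. Then $su\le1$ and $s\le e^{-u}$. The assignment step gives
$$
\frac a{1-a}=\frac uve^{-s(u-v)}\ge\frac{10}e>3,\qquad
\frac b{1-b}=\frac uve^{-(u-v)}\in[10e^{-u},ue^{2-u}].
$$
Thus $a\ge3/4$ and $s\le5e^{-u}\le b\le ue^{2-u}\le1/2$. Moment matching gives
$$
u_{t+1}=\frac{a+b}{as+b},\qquad v_{t+1}=\frac{2-a-b}{(1-a)s+1-b}\in[1,3/2].
$$
Since $u\ge20$,
$$
e^{u/2}\le\frac{3e^{u-2}}{8u}\le\frac a{2b}\le u_{t+1}\le\frac2b\le e^u ,
$$
which completes the induction.

By (1), for every $t<T$,
$$
D_t\ge\frac{a+b}2\,\psi(u/u_{t+1})\ge\frac38\Big(\frac u2-\log u-1\Big)>2 .
$$
The right side of (7) is at most
$$
\log2+\tfrac12\log(1/s)<\exp_{T-1}(20)\le\exp_{T+2}(1),
$$
so $\log^*\Gamma\le T+2$.

To reach $(N,d)=(3,2)$, append an independent standard normal coordinate to every Gaussian. This changes no cost. Then add a third original component with a small weight. The first $T$ steps and the right side of (7) are continuous in this weight at zero, so the strict inequalities above persist. ∎
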